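# AN EXPANSION-FREE PROOF OF CONSISTENCY FOR HEAD-TAIL SAMPLED SOFTMAX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sampled softmax gradient divides one unbiased estimate by another, and its error is usually analysed by expanding that ratio. The main theorem on head-tail sampled softmax (HTSS) takes this route to obtain explicit leading constants for an $O(1/M)$ bias and variance, where $M$ is the number of draws. We prove the whole theorem, with the same constants, without expanding the ratio. The error multiplied by the estimated normalizer is exactly a centered sample mean. One pointwise inequality removes the multiplier, and Cauchy–Schwarz then gives the bias. The proof uses only the first two moments of a single draw, invokes no limit theorem, and yields an explicit bound at every $M$.

## 1 INTRODUCTION

Sampled objectives make a large output layer cheaper by estimating its partition function. HTSS (Anonymous, 2027) enumerates a head of frequent tokens and importance-samples the rest. Its main guarantee is Proposition 1 with Corollary 1 of that paper, which are proved together. They state that the gradient's numerator and denominator are unbiased, that their ratio is consistent, and that its bias and variance obey explicit leading-order bounds.

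The difficulty lies in the constants. Short second-moment arguments give the rate $1/M$ but lose constant factors (Agapiou et al., 2017). Expansions keep the constants but leave a remainder whose expectation must be bounded. The HTSS paper leaves that step to the delta method, and Jeunen & Gupta (2026) carry it out for a closely related estimator using fourth moments.

We observe that an upper bound needs no approximation of the ratio. Dividing by an overestimated normalizer only shrinks the error, so only underestimates matter. Since the weights are non-negative, their second moment alone makes a substantial underestimate exponentially unlikely.

**Contributions.** (i) We give a short, self-contained proof of the full theorem, including its claim about embedding rows (App. §A.1). (ii) The same proof gives a finite-$M$ bound that does not involve the largest weight or a lower bound on the normalizer (Lemma 1). (iii) We reduce the paper's companion variance comparison to one chain of inequalities (App. §A.2).

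## 2 RELATED WORK

**Sampled softmax.** Botev et al. (2017) combine an exact partial sum with a sampled complement, and our unbiasedness step is the standard one for that estimator. Rawat et al. (2019) bound the gradient bias in terms of the proposal. Liu et al. (2019) show that enumerating some categories reduces variance. The statements of Propositions 1–2 and Corollary 1 below are due to Anonymous (2027), and we keep their numbering.

**Expanding a ratio.** David & Sukhatme (1974) justify the usual approximations to the bias and mean squared error of a ratio estimator. For self-normalized importance sampling, Deligiannidis et al. (2024) establish the asymptotic bias under an inverse-moment condition, and Jeunen & Gupta (2026) expand the mean squared error for bounded weights. The latter is the shortest written argument we know that reaches the required variance constant, and we compare with it in §4.

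**Bounding a ratio directly.** For test functions bounded by 1, Agapiou et al. (2017) bound the mean squared error by $4\rho/M$ and the bias by $12\rho/M$, where $\rho$ is the second moment of the normalized weight. Our bias step is the covariance identity of Hartley & Ross (1954), used as in Sanz-Alonso & Al-Ghattas (2024, Theorem 3.5).

**Lower tails of non-negative sums.** The calculation in Eq. (8) is that of Maurer (2003), and splitting on a small denominator is a standard device. Closest to our argument, Kuzborskij et al. (2021) combine this lower tail with Chebyshev's inequality to obtain a confidence bound. We use it in mean square, with a threshold tending to 1, so that it replaces the expansion altogether. Our contribution is this assembly of known ingredients.

## 3 METHOD

**Notation.** Fix a finite vocabulary $\mathcal V$, a target $t\in\mathcal V$, a representation $h\in\mathbb R^d$ and embeddings $e_c\in\mathbb R^d$. Put
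$$s_c=e_c^\top h,\qquad Z=\sum_c\exp(s_c),\qquad p_c=\frac{\exp(s_c)}{Z},\qquad \mu=\sum_c\exp(s_c)\,e_c,\qquad \bar e=\frac{\mu}{Z}.$$
The head is any $H\subseteq\mathcal V$, the tail is $T=\mathcal V\setminus H$, and $T_t=T\setminus\{t\}$. The draws $c_1,\dots,c_M$ are i.i.d. from a fixed distribution $q$ with full support on $T$. Vector norms are Euclidean.

### 3.1 ONE LINEAR ESTIMATOR

Let $w(c)=p_c/q(c)$ on $T_t$, and let $w(t)=0$, which masks drawn copies of the target. For a scalar- or vector-valued function $f$ on $\mathcal V$, define
$$Pf=\sum_c p_cf(c),\qquad \hat Pf=\sum_{c\in H\cup\{t\}}p_cf(c)+\frac1M\sum_{i=1}^M w(c_i)f(c_i).\tag{1}$$
The HTSS estimates are $\hat Z=Z\,\hat P1$ and $\hat\mu=Z\,\hat Pe$, where $e$ is the function $c\mapsto e_c$. The HTSS loss $-s_t+\log\hat Z$ has representation gradient $\widehat\nabla_h=\hat\mu/\hat Z-e_t$. The full loss $-s_t+\log Z$ has gradient $\nabla_h=\bar e-e_t$.

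The first two moments of a weight are
$$m=\mathbb E\,w(c_1)=\sum_{c\in T_t}p_c,\qquad S=\mathbb E\,w(c_1)^2=\sum_{c\in T_t}\frac{p_c^2}{q(c)}=m^2(1+\chi^2).\tag{2}$$
The last equality defines $\chi^2$. In the HTSS paper, $m$ and $\chi^2$ are written $m_{T_t}$ and $\chi^2(p_{T_t}\|q_{\rm tail})$.

### 3.2 CLEARING THE DENOMINATOR

Every gradient error in the theorem has the form
$$D=\frac{\hat Pf}{W}-Pf,\qquad W=\hat P1=\frac{\hat Z}{Z}\ge p_t>0,\tag{3}$$
for a suitable $f$. The product $WD=\hat P(f-Pf)$ is a centered sample mean, so its variance is known exactly. When $W\ge1-\varepsilon$, we have $\|D\|\le\|WD\|/(1-\varepsilon)$. On the rare remaining event, $D$ is still bounded. Lemma 1 makes these two observations quantitative.

## 4 COMPARISON OF PROOFS

**Setup.** All the arguments in Table 1 start from the variance of a sample mean. We list what each needs beyond that to control the ratio.

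**Takeaway.** The leading constants can be obtained with no linearization remainder and no third or fourth moments.

Table 1: **What each argument uses to control the ratio.**

| Argument | Required leading constants | Further ingredients |
|---|---|---|
| Anonymous (2027) | Variance and bias | First- and second-order expansions, a covariance bound, and the delta method for both remainders |
| Jeunen & Gupta (2026) | Variance | Linearization, Hoeffding's inequality, two fourth-moment bounds, Cauchy–Schwarz, and a third-moment calculation |
| Agapiou et al. (2017) | Neither | Second moments and boundedness |
| This paper | Variance and bias | Eqs. (7)–(8), then Cauchy–Schwarz for the bias |

**A trimmed expansion still needs fourth moments.** Jeunen & Gupta aim at a finer remainder than the HTSS theorem requires, so their proof can be shortened here. The bound $W\ge p_t$ can replace Hoeffding's inequality, and the triangle inequality can replace the third moment. One must still isolate a remainder, bound fourth moments of sums, and transfer the result back to the ratio. The resulting error term depends on $1/p_t$ and on fourth moments of the weights. Eqs. (7)–(8) avoid these steps and both dependencies.

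**Variance formulas alone cannot suffice.** They remain valid for pairwise independent draws, under which both of the theorem's bounds can fail (Remark 2). Every proof must therefore use more independence somewhere. Ours does so once, in Eq. (8).

## 5 CONCLUSION

The HTSS guarantee follows from the variance of a sample mean, one pointwise inequality and Cauchy–Schwarz. A single lemma covers the representation gradient and every embedding row.

**Limitations.** Our choice of $\varepsilon$ leaves an $O(M^{-4/3})$ remainder. This meets the theorem's leading-order claim, but higher-moment expansions reach $O(M^{-2})$. Like the original theorem, our result concerns one position at fixed parameters.

## REFERENCES

S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, and A. M. Stuart. Importance sampling: Intrinsic dimension and computational cost. *Statistical Science*, 32(3):405–431, 2017.

Anonymous. Head-tail sampled softmax for scaling vocabularies in language models. Under review at ICLR, 2027.

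A. Botev, B. Zheng, and D. Barber. Complementary sum sampling for likelihood approximation in large scale classification. In *AISTATS*, 2017.

I. P. David and B. V. Sukhatme. On the bias and mean square error of the ratio estimator. *Journal of the American Statistical Association*, 69:464–466, 1974.

G. Deligiannidis, P. E. Jacob, E. M. Khribch, and G. Wang. On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514, 2024 (revised 2026).

H. O. Hartley and A. Ross. Unbiased ratio estimators. *Nature*, 174:270–271, 1954.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

O. Jeunen and S. Gupta. Additive control variates dominate self-normalisation in off-policy evaluation. In *SIGIR*, 2026. arXiv:2602.14914.

I. Kuzborskij, C. Vernade, A. György, and C. Szepesvári. Confident off-policy evaluation and selection through self-normalized importance weighting. In *AISTATS*, 2021. arXiv:2006.10460.

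R. Liu, J. Regier, N. Tripuraneni, M. Jordan, and J. McAuliffe. Rao-Blackwellized stochastic gradients for discrete distributions. In *ICML*, 2019.

A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics*, 4(1), Article 15, 2003.

A. S. Rawat, J. Chen, F. Yu, A. T. Suresh, and S. Kumar. Sampled softmax with random Fourier features. arXiv:1907.10747, 2019.

D. Sanz-Alonso and O. Al-Ghattas. A first course in Monte Carlo methods. arXiv:2405.16359, 2024.

## A THEORY

App. §A.1 contains the entire proof of the main theorem. Apps. §A.2 and §A.3 are complements that it does not use.

**Standing assumptions and notation.** We use Eqs. (1)–(3). If $T_t=\emptyset$, and in particular if $H=\mathcal V$, the sampled term is absent, so $\hat P=P$ and every error is identically zero. Otherwise $m,S>0$, which we assume in the bounds below. Asymptotic statements let $M\to\infty$ with everything else fixed.

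### A.1 UNBIASEDNESS, CONSISTENCY AND RATES

**Lemma 1** (finite-sample error). *For a function $f$ on $\mathcal V$, let*
$$R=\max_{c\in\mathcal V}\|f(c)-Pf\|,\qquad \sigma^2=\sum_{c\in T_t}\frac{p_c^2}{q(c)}\,\|f(c)-Pf\|^2.$$
*For all $M\ge1$ and $0<\varepsilon<1$, we have $\mathbb E\hat Pf=Pf$ and*
$$\mathbb E\|D\|^2\le\frac{\sigma^2}{(1-\varepsilon)^2M}+R^2\exp\Big(-\frac{M\varepsilon^2}{2S}\Big),\qquad \|\mathbb ED\|^2\le\frac{m^2\chi^2}{M}\,\mathbb E\|D\|^2.\tag{4}$$

*Proof. Sample means.* For any $g$, the random part of $\hat Pg$ averages $M$ independent copies of $w(c_1)g(c_1)$, whose mean is $\sum_{c\in T_t}p_cg(c)$. Hence $\mathbb E\hat Pg=Pg$ and
$$\mathbb E\|\hat Pg-Pg\|^2=\frac1M\Big(\sum_{c\in T_t}\frac{p_c^2\|g(c)\|^2}{q(c)}-\Big\|\sum_{c\in T_t}p_cg(c)\Big\|^2\Big).\tag{5}$$
Take $g=1$, and then $g=f-Pf$, for which $\hat Pg=WD$ and $Pg=0$. This gives
$$\mathbb E(1-W)^2=\frac{m^2\chi^2}{M},\qquad \mathbb E[WD]=0,\qquad \mathbb E\|WD\|^2\le\frac{\sigma^2}{M}.\tag{6}$$

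*Mean squared error.* Since $\hat Pf/W$ is a convex combination of values of $f$, we have $\|D\|\le R$. With $\lambda=\varepsilon/S$, every outcome therefore satisfies
$$\|D\|^2\le\frac{\|WD\|^2}{(1-\varepsilon)^2}+R^2\exp\big(\lambda M(1-\varepsilon-W)\big).\tag{7}$$
Indeed, the first term suffices when $W\ge1-\varepsilon$, and the second suffices otherwise.

For $x\ge0$ we have $\exp(-x)\le1-x+x^2/2$, so
$$\mathbb E\exp(-\lambda w(c_1))\le1-\lambda m+\lambda^2S/2\le\exp(-\lambda m+\lambda^2S/2).$$
Because $M(1-W)=\sum_i(m-w(c_i))$, independence gives
$$\mathbb E\exp\big(\lambda M(1-\varepsilon-W)\big)\le\exp\big(M(-\lambda\varepsilon+\lambda^2S/2)\big)=\exp\Big(-\frac{M\varepsilon^2}{2S}\Big).\tag{8}$$
Taking expectations in Eq. (7) and using Eqs. (6) and (8) proves the first bound.

*Bias.* By Eq. (6), $\mathbb ED=\mathbb E[(1-W)D]$. Cauchy–Schwarz gives the second bound. □

**Proposition 1** (unbiasedness and consistency). *For each $M\ge1$, $\mathbb E\hat Z=Z$ and $\mathbb E\hat\mu=\mu$. As $M\to\infty$, $\widehat\nabla_h\to\nabla_h$ in mean square, and hence in probability. If $H=\mathcal V$, the two gradients coincide.*

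**Corollary 1** (rates). *With $B=\max_{c\in T_t}\|e_c-\bar e\|$,*
$$\operatorname{tr}\operatorname{Cov}(\widehat\nabla_h)\le\frac{B^2m^2(1+\chi^2)}{M}+o(1/M),\tag{9a}$$
$$\|\mathbb E\widehat\nabla_h-\nabla_h\|\le\frac{B\,m^2\sqrt{\chi^2(1+\chi^2)}}{M}+o(1/M).\tag{9b}$$
*Let $C_c=S+1/q(c)$ for $c\in T_t$, and $C_c=S$ otherwise. Up to $o(1/M)$, the gradient with respect to the output row $e_c$ has total variance at most $p_c^2\|h\|^2C_c/M$ and bias of norm at most $p_c\|h\|C_c/M$. All these variances and biases are zero if $H=\mathcal V$.*

*Proof of Proposition 1 and Corollary 1.* The case $H=\mathcal V$ was settled in the standing assumptions.

*Unbiasedness.* Apply $\mathbb E\hat Pf=Pf$ to $f=1$ and $f=e$, and multiply by $Z$.

*Rates.* For $M\ge2$, take $\varepsilon=M^{-1/3}$ in Lemma 1. The exponential term decays faster than every power of $M$, so
$$\operatorname{tr}\operatorname{Cov}(D)\le\mathbb E\|D\|^2\le\frac{\sigma^2}{M}+O(M^{-4/3}),\qquad \|\mathbb ED\|\le\frac{\sigma\,m\sqrt{\chi^2}}{M}+O(M^{-4/3}).\tag{10}$$
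For $f=e$, we have $D=\widehat\nabla_h-\nabla_h$ and $\sigma^2\le B^2S=B^2m^2(1+\chi^2)$. This proves Eqs. (9a) and (9b), and consistency.

*Embedding rows.* Take $f(j)=\nabla_{e_c}s_j=\mathbb 1[j=c]\,h$. The two losses have row gradients $\hat Pf/W-f(t)$ and $Pf-f(t)$, whose difference is $D$. Here
$$\sigma^2=\|h\|^2\sum_{j\in T_t}\frac{p_j^2}{q(j)}\big(\mathbb 1[j=c]-p_c\big)^2\le p_c^2\|h\|^2C_c.$$
Since $m^2\chi^2\le S\le C_c$, Eq. (10) gives both row bounds. □

With tied embeddings, $h$ also depends on $e_c$, with some Jacobian $J$. Then $f(j)$ gains the term $J^\top e_j$, which raises $\sigma$ by at most $\|J\|_{\rm op}B\sqrt S$, and Eq. (10) applies as before.

### A.2 ENUMERATING THE HEAD SHRINKS THE VARIANCE

Let $\pi$ have full support on $\mathcal V$, let $\emptyset\ne H\subsetneq\mathcal V$, and take $q=\pi/\pi(T)$ on $T$. With no forced target, and with $u_1,\dots,u_M$ i.i.d. from $\pi$, compare
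$$\hat Z_\pi=\frac1M\sum_i\frac{\exp(s_{u_i})}{\pi(u_i)},\qquad \hat Z_{\rm HT}=\sum_{c\in H}\exp(s_c)+\frac1M\sum_i\frac{\exp(s_{c_i})}{q(c_i)}.$$

**Proposition 2** (variance comparison). *$\operatorname{Var}\hat Z_{\rm HT}\le\operatorname{Var}\hat Z_\pi$, and the two are equal exactly when $p=\pi$.*

*Proof.* A variance is at most the mean squared distance from any constant. Applying this to $p_{c_1}/q(c_1)$ and the constant $\pi(T)$,
$$\frac{M\operatorname{Var}\hat Z_{\rm HT}}{Z^2}\le\sum_{c\in T}\frac{(p_c-\pi(c))^2}{q(c)}\le\pi(T)\sum_{c\in\mathcal V}\frac{(p_c-\pi(c))^2}{\pi(c)}=\pi(T)\,\frac{M\operatorname{Var}\hat Z_\pi}{Z^2}.$$
Since $\pi(T)<1$, the variances are equal if and only if $\operatorname{Var}\hat Z_\pi=0$, that is, $p=\pi$. □

The extra factor $\pi(T)$ is the one obtained by Liu et al. (2019).

### A.3 RELATION TO EXPANSIONS AND TO SECOND-MOMENT PROOFS

*Remark 1* (exact leading terms). The original proof also displays the exact leading terms, which we can recover. Let $b=\max w$. Hoeffding (1963) shows that an average of $M$ i.i.d. variables in $[0,b]$ differs from its mean by more than $\varepsilon$ with probability at most $2\exp(-2M\varepsilon^2/b^2)$. Since $|1-W|\le b$, taking $\varepsilon=M^{-1/3}$ gives
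$$\mathbb E\|D-WD\|^2\le\varepsilon^2\,\mathbb E\|D\|^2+2b^2R^2\exp(-2M\varepsilon^2/b^2)=o(1/M).$$
By Eqs. (6) and (10) and Cauchy–Schwarz,
$$\operatorname{tr}\operatorname{Cov}(D)=\mathbb E\|WD\|^2+o(1/M),\qquad \mathbb ED=-\operatorname{Cov}(WD,W)+o(1/M).$$
For $f=e$, these are the expressions in Eqs. (13) and (12) of Anonymous (2027). For an output row $c\in T_t$, Eq. (5) now gives
$$\lim_{M\to\infty} M\operatorname{tr}\operatorname{Cov}(D)\ge p_c^2\|h\|^2\Big(\frac{(1-p_c)^2}{q(c)}-1\Big),$$
so the growth as $1/q(c)$ in Corollary 1 is attained.

*Remark 2* (pairwise independence is not enough). Let $\mathcal V=\{t,1,2\}$, $H=\{t\}$, $p=(0.1,0.05,0.85)$ and $q=(\frac12,\frac12)$. Then $S=1.45$ and $m^2\chi^2=0.64$. Realize $p$ by $e_c=(\mathbb 1[c=t],\,\delta\log p_c)$ and $h=(0,1/\delta)$. The values below are limits as $\delta\to0$, in which $B=0.1$.

Let $M$ be even. With probability $1/M$, set every draw equal to a single sample from $q$. Otherwise, arrange $M/2$ copies of each tail token in uniformly random order. Two draws agree with probability
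$$\frac1M+\Big(1-\frac1M\Big)\frac{M/2-1}{M-1}=\frac12,$$
so by symmetry the draws are pairwise independent with law $q$, and Eq. (5) still holds.

In the balanced case $D=0$. In the other case, the first coordinate of $D$ is $2/5$ or $-2/45$ with equal probability. Thus $\lim_M M\operatorname{tr}\operatorname{Cov}(D)>0.08$ and $M\|\mathbb ED\|=8/45$, whereas the constants in Eqs. (9a) and (9b) are $0.0145$ and less than $0.1$. By continuity, both bounds fail for all sufficiently small $\delta>0$.
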